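# Reduced-Rank PCA of Gaussian Data Under Any Fixed Fraction of Additive Outliers

Claude

*Autonomous unpublished manuscript*

***Abstract*—Reduced-rank L1-norm PCA was proposed in order to obtain denoising and outlier resistance together, at low cost. We determine how well this can be done. We observe $N$ zero-mean Gaussian measurements in $\mathbb R^D$, with a known bound on the covariance norm. Arbitrary vectors, independent of the measurements, are added to at most a known fraction $p\le p_0<1$ of them. For a signal of fixed rank and strength in white noise, we prove that the minimax error of principal-subspace estimation, capped at 1, has order**

$$\sqrt{\frac DN}+\frac{\sqrt p\,(D/N)^{1/4}}{\sqrt{\log(e+p\sqrt{N/D})}}+\frac{p}{\log(e+p\sqrt N)}.$$

**We attain it in polynomial time by reducing the rank to $O(\log N)$ with weighted SVDs and then searching exhaustively. For an arbitrary covariance, a second polynomial-time method captures the variance of any fixed number of principal components, to any fixed accuracy, from $N=O(D)$ measurements. Both methods tolerate, for example, 99% corrupted measurements.**

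***Index Terms*—Additive outliers, L1-norm, mean-shift contamination, minimax rate, PCA, rank reduction.**

## I. Introduction

Principal-component analysis (PCA) removes Gaussian noise well and costs one singular-value decomposition (SVD), but a few faulty measurements can ruin it. L1-norm PCA is less sensitive to them, but its exact algorithms are exponential in the data rank [2].

Kamrani *et al.* [1] proposed to reduce the rank by SVD and to run the expensive robust step only afterwards. They tested this method on data of the form $X=X_{\rm nom}+O+\text{noise}$, with Gaussian nominal data, white Gaussian noise, and a column-sparse outlier matrix $O$. Their theorems concern the value of the L1 objective. They leave open the question that motivates the method: how accurately can the nominal subspace be recovered from such data, and can rank reduction achieve that accuracy in polynomial time?

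Existing robust PCA theory does not answer this question. Outlier pursuit and related methods [3], [4] are exact for noiseless data and stable under small noise. When outliers *replace* measurements, polynomial-time methods are known [5]–[7]. For a small outlier fraction $p$, the best of them capture a fraction $1-O(p\log(1/p))$ of the top eigenvalue. In that harder model, a subspace error of order $p$ is unavoidable, however large $N$ is [8].

In the model of [1], outliers are *added*, so corrupted measurements keep their Gaussian part. This is also called mean-shift contamination. In one dimension, characteristic functions give consistent variance estimates [9]. The optimal rate is $N^{-1/2}+p/\log(e+p\sqrt N)$ for $p<1/2$ [10], [11], and the identifiability of a Gaussian convolution factor is classical [12]. In high dimension, Diakonikolas *et al.* [13] estimate the mean in polynomial time when the covariance is known and $p<1/2$. Li, Li, and Yao [14] study PCA in a setting where the shifts only reorder the leading components. In the worst case, shifts also rotate them.

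In this work, we assume Gaussian nominal data of bounded covariance norm and outliers independent of them. The number of components and an upper bound $p_0<1$ on the outlier fraction are fixed. We prove three results.

1. For a low-rank signal of fixed strength in white noise, a polynomial-time reduced-rank method attains the rate in the abstract (Theorem 1).
2. No estimator has a better rate, for any $N$, $D$, and $p$ (Theorem 2).
3. For an arbitrary covariance, the leading variances are captured to any fixed accuracy in polynomial time from $O(D)$ measurements (Theorem 3). No eigengap is needed.

The closest earlier technique is that of [13]. From it we take Gaussian weights, repeated dimension reduction (see also [15]), and a final exhaustive search. A spectral reduction of that kind guarantees only about the square root of the accuracy that we need. We close this gap by retaining a few weighted *sine moments* in each round. We also discard the middle of the spectrum, so that the noise level need not be known. Our lower bound uses Hermite moment matching, which produces the exponent $1/4$ for Gaussian mixtures as well [16]. Theorem 3 combines a convex weight design with noisy subspace iteration [17].

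Section II gives the model, Section III the methods, and Section IV the guarantees. Section V concludes. The main proofs are in the Appendix.

## II. Data Model and Gaussian Weighting

We observe $X=[x_1,\dots,x_N]\in\mathbb R^{D\times N}$, where

$$x_n=g_n+o_n,\qquad g_n\sim\mathcal N(0,\Sigma)\ \text{i.i.d.},\qquad \Sigma\preceq I. \tag{1}$$

The vector $g_n$ is the nominal signal plus noise. The matrix $O=[o_1,\dots,o_N]$ is fixed and has at most $pN$ nonzero columns, where $p\le p_0<1$ is known. Its rank, orientation, and magnitude are unrestricted. Random outliers that obey the same count and are independent of the $g_n$ are covered by conditioning.

We write $\|\cdot\|$ for the Euclidean or spectral norm. We write $\lambda_k$ and $\sigma_k$ for eigenvalues and singular values in decreasing order. For a subspace $\mathcal V$, $P_{\mathcal V}$ is its orthogonal projector and $\Sigma|_{\mathcal V}$ is the compression of $\Sigma$ to it. Fix $K<D$, and let $U$ hold the top $K$ eigenvectors of $\Sigma$. The error of an orthonormal $Q\in\mathbb R^{D\times K}$ is

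$$\mathrm{err}(Q)=\|QQ^\top-UU^\top\|.$$

The *white-noise model* of strength $\gamma>0$ is

$$\Sigma=\sigma^2I+FF^\top\preceq I,\qquad F\in\mathbb R^{D\times K},\qquad F^\top F\succeq\gamma I, \tag{2}$$

where $\sigma$ and $F$ are unknown.

Neither L1-PCA nor its reduced-rank version has a worst-case guarantee in this model. Take $K=1$ and one outlier $Mv$ with $v\perp U$. As $M\to\infty$, $X/M$ tends to a rank-one matrix with column space spanned by $v$. The errors of both methods therefore tend to 1.

Throughout, $\alpha=(1-p_0)/2$ and $J=\lceil2/\alpha\rceil$. Constants in $C$, $O(\cdot)$, $\lesssim$, and $\asymp$ depend only on $K$, $p_0$, and $\gamma$, with the accuracy $\delta$ replacing $\gamma$ in Theorem 3. Running times count real arithmetic operations.

For $A\succeq0$, define the weight $\omega_A(x)=e^{-x^\top Ax/2}$. The first lemma shows that this weight preserves the form of (1) and never favors a corrupted measurement on average.

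*Lemma 1:* If $x\sim\mathcal N(o,\Sigma)$, then $\mathbb E[\omega_A(x)f(x)]=c_A\,\rho\,\mathbb Ef(x')$, where $x'\sim\mathcal N(\tilde o,\Sigma_A)$ and

$$\Sigma_A=(I+\Sigma A)^{-1}\Sigma,\quad \tilde o=(I+\Sigma A)^{-1}o,\quad c_A=\det(I+\Sigma A)^{-1/2},\quad \rho=e^{-o^\top A\tilde o/2}\le1.$$

This follows by completing the square, and by continuity for singular $\Sigma$.

The second lemma shows that even a majority of outliers cannot cancel the clean measurements at $J$ consecutive frequencies.

*Lemma 2:* Let $\psi(t)=\sum_nw_n\cos(t^\top z_n)$, where $w_n\ge0$, $\sum_nw_n\le1$, and $\sum_{z_n=0}w_n\ge\alpha$. Then $\max_{1\le i\le J}\psi(it)\ge\alpha/2$ for every $t$.

Indeed, the Fejér kernel $1+2\sum_{i\le J}(1-\frac i{J+1})\cos i\theta$ is nonnegative and equals $J+1$ at zero. Summing it over $\theta=t^\top z_n$ with weights $w_n$ gives $\alpha(J+1)\le1+J\max_i\psi(it)$.

## III. Proposed Reduced-Rank Methods

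### A. White Noise

Define

$$L=\log(e+p\sqrt N),\quad \bar D=\max\{D,e^L\},\quad \bar\xi=\sqrt{\bar D/N},\quad \bar\ell=\log(e+p/\bar\xi).$$

The target rank is $d_*=\lceil L\rceil+12(J+1)K$. Starting from $d_0=D$, and as long as $d_j>d_*$, set

$$d_{j+1}=\lfloor3d_j/4\rfloor,\qquad h_j=\min\{L,\log(\bar D/d_j)\},$$

$$a_j=1+\frac{h_j}2,\qquad \tau_j^2=\frac{\bar\ell+h_j}{8J^2},\qquad n_j=\Big\lfloor\frac N{32}\sqrt{d_j/\bar D}\Big\rfloor.$$

**Algorithm 1.** Run the following pass with $Q_0=0$. Then run it again with $Q_0$ equal to the output of the first pass. Batches are drawn at random without replacement.

1. Set $\mathcal V_0=\mathbb R^D$. While $d_j>d_*$:
   - Project a fresh batch of $n_j$ measurements on $\mathcal V_j$. Give each projected point $x$ the weight $\omega(x)=\exp(-\frac12\sqrt{a_j/d_j}\,\|x\|^2)$.
   - Keep the $\lfloor d_j/3\rfloor$ leading and the $\lfloor d_j/3\rfloor$ trailing eigenvectors of $\sum\omega(x)xx^\top$ on $\mathcal V_j$.
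   - For each column $q$ of $Q_0$, also keep $P_{\mathcal V_j}q$ and the sine moments $\sum\omega(x)\,x\sin(i\tau_jq^\top x)$, for $1\le i\le J$.
   - Let $\mathcal V_{j+1}\subset\mathcal V_j$ be a subspace of dimension $d_{j+1}$ that contains the kept vectors.
2. Project $\lfloor N/4\rfloor$ fresh measurements on the last subspace $\mathcal V$. Let $\hat\phi(t)$ be their average of $\cos(t^\top x)$, and let $\tau^2=L/(2J^2)$. For each $w$ in a $\frac14$-net of the unit sphere of $\mathcal V$, compute
$$v(w)=\min\Big\{1,\ \min_{1\le i\le J}\frac{-2\log\hat\phi(i\tau w)}{(i\tau)^2}\Big\},$$
where the logarithm of a nonpositive number is $-\infty$.
3. By linear programming, find a symmetric $\hat\Sigma$ on $\mathcal V$ that minimizes $\max_w|w^\top\hat\Sigma w-v(w)|$ over the net. Output its top $K$ eigenvectors.

The two passes use at most $N$ measurements. If some batch is empty, any basis is returned. Step 1 costs $O(ND^2)$. The net has size $e^{O(d_*)}$, so Steps 2 and 3 are polynomial in $N$ and $D$.

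### B. Arbitrary Covariance

Now there is no flat noise floor to discard, so we design the weights by convex optimization. Given $\delta\in(0,1)$ and $N>D$, set

$$s=\frac{\delta}{16},\qquad d=\min\Big\{D,\Big\lceil\frac{K+2+2\log(2/\alpha)}{s^2}\Big\rceil\Big\},\qquad \tau^2=\frac{\log(N/D)}{96J^2}.$$

**Algorithm 2.**

1. *Weights.* With $A=s(P+I/D)$, minimize the convex function $\Phi(P)=\frac1N\sum_n\omega_A(x_n)$ over $0\preceq P\preceq I$, $\operatorname{tr}P=d$. Use the Frank–Wolfe method, started at a projector, until the duality gap is at most $1/N$. Each step moves toward the rank-$d$ projector given by a weighted SVD. At the final $A$, let $\hat\mu$ be the probability measure with mass proportional to $\omega_A(x_n)$ at $x_n$. Set
$$\hat S=\int xx^\top d\hat\mu,\qquad \hat\chi(t)=\int\cos(t^\top x)\,d\hat\mu.$$
2. *Products.* For a unit vector $w$, choose $1\le i\le J$ to maximize $\max\{\hat\chi(i\tau w),0\}^{1/i^2}$, and set
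$$\mathcal M(w)=-\frac{\nabla\hat\chi(i\tau w)}{i\tau\,\hat\chi(i\tau w)}.$$
Extend $\mathcal M$ by positive homogeneity. To estimate $\Sigma w$, iterate $y\leftarrow\mathcal M(w+Ay)$ for $\lceil\log N\rceil$ steps from $y=0$.
3. *Refinement.* Let $\mathcal V_0$ be the top $d$-dimensional eigenspace of $\hat S$. Let $\mathcal V_{j+1}$ be a $d$-dimensional space that contains the estimated products of $\Sigma$ with an orthonormal basis of $\mathcal V_j$. Stop at $q=\lceil(2d/s)\log N\rceil$.
4. *Output.* Among the projectors $\Pi$ used in Step 1, take one with the largest estimated $\operatorname{tr}\Sigma\Pi$, and call its range $\mathcal T$. Estimate $\Sigma|_{\mathcal V}$ for $\mathcal V=\mathcal V_q+\mathcal T$ by products, symmetrize, and output the top $K$ eigenvectors.

Frank–Wolfe reaches duality gap $\epsilon$ in $O(B/\epsilon)$ steps if second derivatives along chords of the feasible set are at most $B$ [18]. Here one may take $B=D^2$, since $(s\|x\|^2/2)^2e^{-s\|x\|^2/(2D)}\le D^2$. Thus Algorithm 2 runs in polynomial time, whatever the size of the outliers.

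## IV. Bounds on Subspace and Variance Approximation

### A. Subspace Approximation

Let $\xi=\sqrt{D/N}$, $\ell=\log(e+p/\xi)$, and

$$\mathcal R=\xi+\sqrt{p\xi/\ell}+p/L .$$

*Theorem 1:* Under (1) and (2), the output of Algorithm 1 satisfies

$$\mathbb E\,\mathrm{err}(Q)\lesssim\min\{1,\mathcal R\}.$$

*Theorem 2:* Let $\gamma\le1/3$. For all $N$, $D>K$, and $p\le p_0$, every estimator $Q$ satisfies

$$\sup_{\Sigma,O}\ \mathbb E\,\mathrm{err}(Q)\gtrsim\min\{1,\mathcal R\},$$

where the supremum is over (1) and (2).

Hence reducing the rank to $O(\log N)$ loses only a constant factor in statistical accuracy. Table I shows that each term of $\mathcal R$ dominates in some regime.

**TABLE I. Minimax error in the white-noise model**

| Condition | Order of the error |
|---|---|
| $p\le\sqrt{D/N}\le1$ | $\sqrt{D/N}$, as without outliers |
| $p>0$ fixed, $N/\log^3N\le D\le N/2$ | $(D/N)^{1/4}/\sqrt{\log(N/D)}$ |
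| $p>0$ fixed, $D\le N/\log^4N$ | $1/\log N$ |

In the second regime, outliers cancel the first-order evidence of a rotation of the subspace. The variance that they add in doing so stays below the sampling fluctuation $\xi$.

### B. Variance Approximation

*Theorem 3:* Fix $K$, $p_0<1$, and $\delta\in(0,1)$. There is a constant $C$ such that the following holds under (1), for every $\Sigma\preceq I$ and $N\ge CD$. With probability at least $1-C(D/N)^{1/8}$, the output of Algorithm 2 satisfies

$$\lambda_k(Q^\top\Sigma Q)\ge\lambda_k(\Sigma)-\delta,\qquad k=1,\dots,K.$$

On the same event, if $\lambda_K(\Sigma)-\lambda_{K+1}(\Sigma)\ge\delta$, then

$$\mathrm{err}(Q)\le \frac{C}{\sqrt{\log(N/D)}}.$$

For additive outliers and Gaussian data, Theorem 3 removes both the error floor and the small-$p$ requirement of [6], [7]. The sample size remains linear in $D$. We do not claim that its rate is optimal.

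## V. Conclusion

For a Gaussian low-rank signal in white noise, we found the minimax error of PCA under additive outliers. The two-stage design of [1], rank reduction followed by an exhaustive step, attains it once both stages are adapted to the additive structure. For a general covariance, any fixed accuracy is reachable from $O(D)$ measurements. The results are theoretical: the constants are not optimized and grow quickly as $p_0\to1$. The best polynomial-time rate for colored noise remains open.

## Appendix

For a random vector or matrix $Y$, write $\mathrm{rms}(Y)=(\mathbb E\|Y\|^2)^{1/2}$. We write $\operatorname{avg}$ for an average over a batch, and $F_{\mathcal V}=P_{\mathcal V}F$.

### A. One Round of Rank Reduction

*Lemma 3:* Consider one round of Algorithm 1 from $\mathcal V$ to $\mathcal V'$, with parameters $d,a,\tau,n$. Fix $\mathcal V$, $Q_0$, and the indices in the batch. Suppose that the batch has outlier fraction $p'\le1-\alpha$. Put

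$$\nu=e^{a/4}\sqrt{d/n},\qquad \eta=p'/\sqrt{ad}+\nu,$$

and suppose that $\nu\le1$. Then

$$\mathrm{rms}(F_{\mathcal V}-F_{\mathcal V'})\lesssim\sqrt\eta. \tag{3}$$

If also $\sigma_K(F_{\mathcal V}^\top Q_0)\ge\sqrt\gamma/4$, then

$$\mathrm{rms}(F_{\mathcal V}-F_{\mathcal V'})\lesssim\big(\sqrt{p'\eta}+\nu e^{J^2\tau^2/2}\big)/\tau. \tag{4}$$

*Proof:* We work inside $\mathcal V$ and write $\Sigma,F,o$ for the projected objects. Let $s=\sqrt{a/d}$ and $A=sI$. Then $s\le1\le sd$. Diagonalizing $FF^\top$ gives

$$\Sigma_A=\frac{\sigma^2}{1+s\sigma^2}I+FHF^\top,\qquad H=\frac{\big((1+s\sigma^2)I+sF^\top F\big)^{-1}}{1+s\sigma^2}\succeq\frac I4. \tag{5}$$

Let $\hat S=c_A^{-1}\operatorname{avg}\omega(x)xx^\top$ and $E=\hat S-\mathbb E\hat S$. By Lemma 1, $\mathbb E\hat S$ is a multiple of the identity plus

$$Z=\bar\rho\,FHF^\top+M,\qquad \bar\rho=\operatorname{avg}\rho\ge\alpha,\qquad M=\operatorname{avg}\rho\,\tilde o\tilde o^\top.$$

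For each point put $z=o^\top(I+s\Sigma)^{-1}o$. Then $\rho=e^{-sz/2}$ and $\|\tilde o\|^2\le z$. Hence $\operatorname{tr}M\le p'/s$.

*Fluctuations.* We apply Lemma 1 to $\omega^2=\omega_{2A}$, and denote the resulting center and weight by $o'$ and $\rho'$. We have

$$\frac{c_{2A}}{c_A^2}=\prod_k\Big(1+\frac{s^2\lambda_k(\Sigma)^2}{1+2s\lambda_k(\Sigma)}\Big)^{1/2}\le e^{a/2}.$$

Also $\|o'\|^2\le z$ and $\|o'-\tilde o\|^2\le s^2z$. Since $(I+2s\Sigma)^{-1}\succeq\frac23(I+s\Sigma)^{-1}$, we have $\rho'\le\rho e^{-sz/6}$. Using $d+z\le d(1+sz)$, we obtain, for every fixed $y$,

$$c_A^{-2}\,\mathbb E\big[\omega^2\|x\|^2(y^\top x)^2\big]\lesssim e^{a/2}\rho'(d+z)\big(\|y\|^2+(y^\top o')^2\big)\lesssim e^{a/2}d\,\rho\big(\|y\|^2+(y^\top\tilde o)^2\big).$$

Likewise, $c_A^{-2}\mathbb E[\omega^2\|x\|^2]\lesssim e^{a/2}d$. Let $\hat m(t)=c_A^{-1}\operatorname{avg}\omega(x)x\sin(t^\top x)$. By independence,

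$$\mathbb E\|Ey\|^2\lesssim\nu^2(\|y\|^2+y^\top My),\qquad \mathbb E\|E\|_F^2\lesssim\nu^2d,\qquad \mathrm{rms}(\hat m(t)-\mathbb E\hat m(t))\lesssim\nu. \tag{6}$$

*The discarded space.* Let $\mathcal W$ be the span of the middle eigenvectors of $\hat S$. They are also the middle eigenvectors of $Z+E$. Put $k=\lfloor d/3\rfloor$ and $l=\lfloor d/8\rfloor$, so that $K+2l\le k$. Weyl's inequalities give

$$\lambda_{k+1}(Z+E)\le\frac{\operatorname{tr}M}{l+1}+\frac{\|E\|_F}{\sqrt{l+1}},\qquad \lambda_{d-k}(Z+E)\ge-\frac{\|E\|_F}{\sqrt{k+1}}.$$

Therefore $\mathrm{rms}(P_{\mathcal W}(Z+E))\lesssim\eta$.

Let $b$ be a fixed vector with $bb^\top\preceq\beta^2Z$, and put $y=(Z+\eta I)^{-1}b$. Then $\|y\|\le\beta/\sqrt\eta$ and $y^\top My\le y^\top Zy\le\beta^2$. Write $b=(Z+E)y-Ey+\eta y$. Since $\mathcal V'\supset\mathcal W^\perp$ and $\nu\le\eta\le2$, (6) gives

$$\mathrm{rms}\big(\operatorname{dist}(b,\mathcal V')\big)\le\mathrm{rms}(P_{\mathcal W}b)\lesssim\beta\sqrt\eta. \tag{7}$$

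Each column of $F$ qualifies as $b$, with $\beta^2=4/\alpha$. This proves (3).

*Sine moments.* Lemma 1 gives

$$\mathbb E\hat m(t)=e^{-t^\top\Sigma_At/2}\big(\psi(t)\Sigma_At+b(t)\big),$$

where $\psi(t)=\operatorname{avg}\rho\cos(t^\top\tilde o)$ and $b(t)=\operatorname{avg}\rho\,\tilde o\sin(t^\top\tilde o)$. By Cauchy–Schwarz, $b(t)b(t)^\top\preceq p'M\preceq p'Z$.

Let $w$ be the projection on $\mathcal V$ of a column of $Q_0$. Lemma 2 provides a nonrandom $i\le J$ with $\psi(i\tau w)\ge\alpha/2$. Both $w$ and $\hat m(i\tau w)$ lie in $\mathcal V'$. By (5)–(7), the rms distance of $FHF^\top w$ from $\mathcal V'$ is at most a constant times the right side of (4). These $K$ vectors are the columns of $F(HF^\top Q_0)$, and $\|(HF^\top Q_0)^{-1}\|\le16/\sqrt\gamma$. This proves (4). ∎

### B. Proof of Theorem 1

Since $\mathrm{err}\le1$, we may assume that $\mathcal R$ is below a small constant. First,

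$$e^{3L/4}/\sqrt N\lesssim e^L/(L\sqrt N)\le p/L+e/\sqrt N\lesssim\mathcal R. \tag{8}$$

This implies

$$\bar\xi+\sqrt{p\bar\xi/\bar\ell}\lesssim\mathcal R. \tag{9}$$

Indeed, (9) is immediate if $\bar D=D$. Otherwise $\bar\xi=e^{L/2}/\sqrt N$ and $p\le e^L/\sqrt N$, so (8) applies.

*Batches.* Let $u_j=d_j/\bar D$ and $\kappa_j=\bar\xi u_j^{1/8}$. Then $n_j\asymp N\sqrt{u_j}$, and the quantity $\nu_j$ of Lemma 3 satisfies $\nu_j\lesssim\kappa_j$.

The outlier fraction $p_j$ of batch $j$ has mean at most $p$ and variance at most $p/n_j$. By Chebyshev's inequality,

$$\sum_j\Pr(p_j>p+\kappa_j)\lesssim p\bar D^{-1/4}\sum_jd_j^{-3/4}\lesssim p/L.$$

Similarly, the fraction in a batch of Step 2 exceeds $p+\bar\xi$ with probability $O(p/\bar D)$. We condition on a partition for which none of these events occurs. All fractions are then at most $1-\alpha$, and Lemma 3 applies to each round, conditionally on the earlier batches.

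*The exhaustive step.* Let $p'$ be the outlier fraction in Step 2. Let $\zeta$ be $e^{L/4}$ times the largest value of $|\hat\phi-\mathbb E\hat\phi|$ at the frequencies used. Hoeffding's inequality, a union bound, and (8) give

$$\mathrm{rms}(\zeta)\lesssim e^{L/4}\sqrt{d_*/N}\lesssim\mathcal R.$$

Write $\hat\phi(i\tau w)=e^{-i^2\tau^2w^\top\Sigma w/2}\hat\psi_i$. Then $\hat\psi_i$ is within $\zeta$ of $\operatorname{avg}\cos(i\tau w^\top o)$. The $i$th candidate for $v(w)$ equals $w^\top\Sigma w-2(i\tau)^{-2}\log\hat\psi_i$.

Every $\hat\psi_i$ is at most $1+\zeta$. By Lemma 2, some $\hat\psi_i$ is at least $\max\{1-2p',\alpha/2\}-\zeta$. If $\zeta\le\alpha/4$, it follows that

$$|v(w)-w^\top\Sigma w|\lesssim p'/L+\zeta.$$

This also holds if $\zeta>\alpha/4$, because the left side is at most 1. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on a $\frac14$-net. Hence $\mathrm{rms}(\hat\Sigma-\Sigma|_{\mathcal V})\lesssim\mathcal R$.

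If $\|F-F_{\mathcal V}\|\le\sqrt\gamma/4$, then $\Sigma|_{\mathcal V}$ has top eigenspace $\operatorname{span}F_{\mathcal V}$ and eigengap at least $9\gamma/16$. The Davis–Kahan theorem then gives

$$\mathrm{err}(Q)\lesssim\min\{\|F-F_{\mathcal V}\|,\sqrt\gamma/4\}+\|\hat\Sigma-\Sigma|_{\mathcal V}\|. \tag{10}$$

In the other case (10) is trivial.

*First pass.* For $c\in\{1/4,3/4\}$,

$$\sum_ja_j^{-c}d_j^{-1/4}\lesssim L^{-c-1/4}. \tag{11}$$

To see this, recall that the $d_j$ decrease geometrically and exceed $L$. The terms with $d_j\le e^{L/2}$ have $a_j\ge L/4$, and the others sum to $O(e^{-L/8})$.

We have $\eta_j\lesssim p/\sqrt{a_jd_j}+\kappa_j$. By (3) and (11),

$$\mathrm{rms}(F-F_{\mathcal V})\lesssim\sqrt{p/L}+\sqrt{\bar\xi}\lesssim\sqrt{\mathcal R}.$$

By (10) and Markov's inequality, the first output satisfies $\mathrm{err}(Q_0)\le1/2$ except with probability $O(\mathcal R)$. We condition on such a $Q_0$, for which $\sigma_K(F^\top Q_0)\ge\sqrt\gamma/2$.

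*Second pass.* Define

$$e_j=\|F_{\mathcal V_j}-F_{\mathcal V_{j+1}}\|\cdot\mathbf 1\{\|F-F_{\mathcal V_j}\|\le\sqrt\gamma/4\}.$$

Apply the triangle inequality up to the first round in which the indicator vanishes. This shows that the minimum in (10) is at most $\sum_je_j$.

When the indicator equals 1, (4) applies. We have

$$p_j\eta_j\lesssim p^2/\sqrt{a_jd_j}+p\kappa_j+\kappa_j^2,\qquad \tau_j^2\gtrsim\max\{a_j,\bar\ell\},\qquad e^{J^2\tau_j^2/2}\le e^{\bar\ell/16}u_j^{-1/16}.$$

Therefore

$$\sum_j\mathbb Ee_j\lesssim p\sum_ja_j^{-3/4}d_j^{-1/4}+\Big(\sqrt{p\bar\xi/\bar\ell}+\bar\xi e^{\bar\ell/16}\Big)\sum_ju_j^{1/16}.$$

The last sum is bounded. Also $(e+x)^{1/16}\lesssim1+\sqrt{x/\log(e+x)}$, which we use with $x=p/\bar\xi$. By (9) and (11), the right side is $O(\mathcal R)$. Now (10) proves the theorem. ∎

### C. Proof of Theorem 2

We use Freud's inequality [19]. For every polynomial $P$ of degree at most $m$,

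$$\sup_x|P'(x)|e^{-x^2}\le C\sqrt m\,\sup_x|P(x)|e^{-x^2}.$$

Let $\mathcal P_m$ be the space of polynomials of total degree at most $m$, in one or two variables, with norm $\sup_o|P(o)|e^{-\|o\|^2}$. Each partial derivative is then an operator on $\mathcal P_m$ of norm $O(\sqrt m)$.

*Lemma 4:* Let $T$ be a linear operator on $\mathcal P_m$ with $\|T\|\le1/2$. There are a nonnegative measure $\mu$ and a function $w$ with $|w|\le1$ such that

$$\int e^{\|o\|^2}d\mu\le2\|T\|,\qquad \int TP\,d(\delta_0+\mu)=\int Pw\,d\mu\quad\text{for all }P\in\mathcal P_m.$$

*Proof:* By the Hahn–Banach and Riesz theorems, a functional of norm $\epsilon$ on $\mathcal P_m$ is represented by a signed measure $\pi$ with $\int e^{\|o\|^2}d|\pi|\le\epsilon$. Start with $\pi_0=\delta_0$, and let $\pi_{k+1}$ represent $P\mapsto\int TP\,d|\pi_k|$. Then $\int e^{\|o\|^2}d|\pi_k|\le\|T\|^k$. Take $\mu=\sum_{k\ge1}|\pi_k|$ and $w\mu=\sum_{k\ge1}\pi_k$. ∎

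*Hypotheses.* For $0<t\le1/2$ and a unit vector $v\in\operatorname{span}(e_2,\dots,e_{D-K+1})$, put $f_v=\sqrt{1+t^2}\,e_1+tv$. Take the covariance

$$I+f_vf_v^\top+\sum_{k>D-K+1}e_ke_k^\top .$$

After the data are divided by $\sqrt3$, this covariance satisfies (2) with $\gamma=1/3$. If $\|v-v'\|\ge1/2$, the two principal subspaces are at distance $\gtrsim t$.

We draw the outliers i.i.d., each nonzero with probability at most $p/100$. By Markov's inequality, $O$ is admissible with probability at least $0.99$. So if every test among a $\frac12$-separated family of vectors $v$ has average error at least $1/4$, the minimax risk is $\gtrsim t$.

We use two standard sufficient conditions [20].

- **(a)** Each one-sample law is within Kullback–Leibler divergence $cD/N$ of a common law, for a small constant $c$. There is a separated family of log-cardinality $\gtrsim D$, so Fano's inequality applies. Pinsker's inequality covers families with fewer than four members.
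- **(b)** The one-sample laws for $v$ and $-v$ have squared Hellinger distance at most $c/N$.

Only the coordinates $y=e_1^\top x/\sqrt2$ and $z=v^\top x$ are affected by $t$ or by the outliers. Their Gaussian part has covariance

$$\begin{pmatrix}1+t^2/2&\theta\\ \theta&1+t^2\end{pmatrix},\qquad \theta=t\sqrt{(1+t^2)/2}\le t, \tag{12}$$

whose determinant is $1+t^2$. Let $\varphi$ be the standard Gaussian density on $\mathbb R^2$.

*The term $\xi$.* Without outliers, the divergence of (12) from $\varphi$ is at most $t^2$. So (a) holds with $t\asymp\min\{1,\xi\}$. From now on, $p>0$.

*Hermite coefficients.* Let $0<r\le1$ and $t/r\le p/20$. In the coordinates $(y,z)$, let the outlier law $\pi$ be proportional to $\delta_0+\mu'$, where $\int e^{o_1^2+o_2^2/r^2}d\mu'\lesssim p$. The coefficients $c_{kl}=\mathbb E[\mathrm{He}_k(y)\mathrm{He}_l(z)]$ have the generating function

$$G(u)=\sum_{k,l}\frac{c_{kl}u_1^ku_2^l}{k!\,l!}=e^{t^2u_1^2/4+t^2u_2^2/2+\theta u_1u_2}\int e^{u_1o_1+u_2o_2}d\pi. \tag{13}$$

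Evaluate (13) at $(u_1,u_2/r)$, for $u\in\mathbb C^2$. The exponent of the first factor has modulus at most $p\|u\|^2/20$. The integral differs from 1 by $O(pe^{\|u\|^2/4})$. Hence

$$|G(u_1,u_2/r)-1|\lesssim pe^{\|u\|^2/3}.$$

Apply Cauchy's estimate with squared radii $3k/2$ and $3l/2$, and use $k!(e/k)^k\lesssim\sqrt{k+1}$. This gives

$$\frac{c_{kl}^2}{k!\,l!}\lesssim p^2r^{2l}(3/4)^{k+l},\qquad (k,l)\ne(0,0). \tag{14}$$

For two densities $f,f'$ with such coefficients, Parseval's identity gives

$$\int\frac{(f-f')^2}{\varphi}=\sum_{k,l}\frac{(c_{kl}-c'_{kl})^2}{k!\,l!}.$$

*The term $\sqrt{p\xi/\ell}$.* We may assume that $\xi\le p$, since otherwise this term is at most $\xi$. For small constants $c_1,c_2$, put

$$r^2=c_1\xi/p,\qquad m=\lceil4\ell\rceil,\qquad t=c_2pr/\sqrt m\asymp\sqrt{p\xi/\ell}.$$

Apply Lemma 4 in one variable to $T=-(\theta/r)\,d/do_1$, whose norm is $O(c_2p)$. Let $\mu'$ be the image of $\mu$ under $o_1\mapsto(o_1,rw(o_1))$. Then

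$$\int\big(\theta P'(o_1)+o_2P(o_1)\big)d\pi=0\quad\text{for all }P\in\mathcal P_m.$$

Differentiating (13) in $u_2$ at $u_2=0$ shows that $c_{k1}=0$ for $k\le m$.

As the common law, take the law of $y$ times an independent standard Gaussian $z$. On $\mathbb R^D$ this law does not depend on $v$. Its density is $\gtrsim\varphi$. It has the same coefficients $c_{k0}$, and all its other coefficients vanish. By (14), the $\chi^2$ divergence from it is

$$\lesssim p^2r^2(3/4)^m+p^2r^4\lesssim c_1\xi^2,$$

because $(3/4)^m\le e^{-\ell}\le\xi/p$. So (a) holds.

*The term $p/L$.* Put $r=1$, $m=\lceil C_1L\rceil$, and $t=c_2p/m$, with $C_1$ large. Let $B=\theta\,\partial_1\partial_2$ on $\mathcal P_m$, so that $\|B\|=O(c_2p)$. Apply Lemma 4 to $T=\tanh B$.

For the hypothesis $\pm v$, take $\pi_\pm$ proportional to $\delta_0+(1\mp w)\mu$. The two normalizing constants agree, because $T1=0$. Applying the identity of Lemma 4 to $(\cosh B)P$ gives

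$$\int e^BP\,d\pi_+=\int e^{-B}P\,d\pi_-\quad\text{for all }P\in\mathcal P_m.$$

By (13), with $\pm\theta$ in place of $\theta$, the two densities $f_\pm$ have equal coefficients for $k+l\le m$.

Let $\varphi_\pm$ be their Gaussian parts. The diagonal entries of the inverse of (12) are at most 1, so $\sqrt{\varphi_+\varphi_-}\ge\varphi/\sqrt2$. Hence $f_++f_-\gtrsim\varphi$, and (14) gives

$$\int\big(\sqrt{f_+}-\sqrt{f_-}\big)^2\lesssim\int\frac{(f_+-f_-)^2}{\varphi}\lesssim p^2(4/5)^m.$$

Since $p^2N\le e^{2L}$ and $L\ge1$, condition (b) holds for large $C_1$.

The largest of the three lower bounds is $\gtrsim\min\{1,\mathcal R\}$. ∎

### D. Proof of Theorem 3

We take $\xi=\sqrt{D/N}$ below a small constant, and put $\epsilon=1/\tau\asymp1/\sqrt{\log(N/D)}$.

*Uniform convergence.* Let $\Delta$ be the supremum, over all $A\succeq0$ and all half-spaces $\mathcal H$ (including $\mathbb R^D$), of

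$$\Big|\frac1N\sum_n\Big(\omega_A(x_n)\mathbf 1_{\mathcal H}(x_n)-\mathbb E\big[\omega_A(x_n)\mathbf 1_{\mathcal H}(x_n)\big]\Big)\Big|.$$

We claim that $\mathbb E\Delta\lesssim\sqrt\xi$.

First restrict to matrices $A$ of rank at most $m$. Each function $\omega_A\mathbf 1_{\mathcal H}$ is then an average of indicators of sets $\{\|W^\top x\|^2\le b\}\cap\mathcal H$, with $W\in\mathbb R^{D\times m}$. These sets are defined by two polynomial inequalities of bounded degree in $O(mD)$ parameters. Their VC dimension is therefore $O(mD)$ [21]. The expected restricted supremum is $O(\sqrt{mD/N})$ [22, Sec. 8.3]. The symmetrization proof of that bound needs only independence of the points.

For general $A$, let $A'$ be the average of $m$ outer products of independent $\mathcal N(0,A)$ vectors. Then $x^\top A'x$ is distributed as $Y\,x^\top Ax$, where $Y\sim\chi_m^2/m$. For $b\ge0$ we have $|e^{-bY}-e^{-b}|\le2|Y-1|$. Hence

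$$\sup_x|\mathbb E_{A'}\omega_{A'}(x)-\omega_A(x)|\lesssim m^{-1/2}.$$

Taking $m=\lceil1/\xi\rceil$ proves the claim.

By Markov's inequality, $\Delta\le\xi^{1/4}$ with probability $1-O(\xi^{1/4})$. The rest of the proof is deterministic on this event.

*The weights.* Let $P$ and $A$ be the outputs of Step 1, and put $\bar\lambda=\operatorname{tr}(\Sigma P)/d$. Since $\operatorname{tr}A\lesssim1$, Lemma 1 gives

$$\Phi(P)\ge\alpha c_A-\Delta\ge\tfrac\alpha2e^{-\operatorname{tr}(\Sigma A)/2}\gtrsim1.$$

By Jensen's inequality,

$$s\operatorname{tr}\hat SP\le\operatorname{tr}\hat SA=2\int\log\frac1{\omega_A}\,d\hat\mu\le2\log\frac1{\Phi(P)}\le sd\bar\lambda+s+2\log\frac2\alpha.$$

The duality gap equals $\frac s2\Phi(P)\big(\sum_{k\le d}\lambda_k(\hat S)-\operatorname{tr}\hat SP\big)$ and is at most $1/N$. Therefore

$$\sum_{k\le d}\lambda_k(\hat S)\le d\bar\lambda+2+\frac2s\log\frac2\alpha. \tag{15}$$

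In particular, $\|\hat S\|\lesssim1$.

Let $\mu=\sum_nw_n\mathcal N(\tilde o_n,\Sigma_A)$, where $w_n=\rho_n/\sum_k\rho_k$. Its cosine transform is

$$\chi(t)=e^{-t^\top\Sigma_At/2}\psi(t),\qquad \psi(t)=\sum_nw_n\cos(t^\top\tilde o_n),$$

and Lemma 2 applies to $\psi$.

The measures $\mu$ and $\hat\mu$ differ by $O(\xi^{1/4})$ on every half-space. Truncate $\cos(t^\top x)$ to the region $|t^\top x|\le\xi^{-1/12}$. As a function of $t^\top x$, the truncation has total variation $O(\xi^{-1/12})$. The complementary region has $\hat\mu$-mass $O(\|t\|^2\xi^{1/6})$, and its $\mu$-mass exceeds this by at most $O(\xi^{1/4})$. With $\zeta=\xi^{1/6}$, we obtain

$$|\hat\chi(t)-\chi(t)|\lesssim\zeta(1+\|t\|^2)\quad\text{for all }t. \tag{16}$$

For a unit vector $v$ and $0<h\le1$, we have

$$\hat\chi(hv)\ge1-\tfrac12h^2v^\top\hat Sv,\qquad \chi(hv)\le1-\tfrac12h^2v^\top\Sigma_Av+\tfrac18h^4.$$

Taking $h=\zeta^{1/4}$ gives $\Sigma_A\preceq\hat S+O(\sqrt\zeta)I$. Also $\Sigma=\Sigma_A+\Sigma_AA\Sigma$ and $\|A\|\le2s$. Hence

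$$\Sigma\preceq\hat S+3sI. \tag{17}$$

*The products.* Put $\hat\psi(t)=e^{t^\top\Sigma_At/2}\hat\chi(t)$. The first two derivatives of $\hat\chi$ are bounded, because $\|\hat S\|\lesssim1$. On the ball $\|t\|\le J\tau+1$, we therefore have

$$|\hat\psi-\psi|\lesssim B\zeta,\qquad \|\nabla^2\hat\psi\|\lesssim B,\qquad\text{where } B=e^{(J\tau+1)^2}\lesssim\xi^{-1/24}.$$

Now take $h=\sqrt\zeta$. By (16), $\chi(hv)\ge1-O(h^2)$, and so $\psi(hv)\ge1-O(h^2)$. By Cauchy–Schwarz,

$$|\psi(t+hv)-\psi(t)|^2\le2\big(1-\psi(hv)\big)\lesssim h^2.$$

Taylor's formula then gives, for $\|t\|\le J\tau$,

$$\|\nabla\hat\psi(t)\|\lesssim1+B\zeta/h+Bh\lesssim1.$$

The index $i$ chosen in Step 2 also maximizes $\max\{\hat\psi(i\tau w),0\}^{1/i^2}$. By Lemma 2, it satisfies $\hat\psi(i\tau w)\ge(\alpha/4)^{J^2}$. Thus

$$\|\mathcal M(w)-\Sigma_Aw\|=\frac{\|\nabla\hat\psi(i\tau w)\|}{i\tau\,\hat\psi(i\tau w)}\lesssim\epsilon.$$

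The vector $\Sigma w$ is the fixed point of $y\mapsto\Sigma_A(w+Ay)$, which contracts by a factor of at most $1/8$. So Step 2 estimates $\Sigma w$ within $O(\epsilon)$, simultaneously for all unit vectors $w$.

If $d=D$, Step 4 estimates all of $\Sigma$ within $O(\epsilon)$, and both claims follow. Assume from now on that $d<D$. Then $K/d\le s$.

*The refinement.* Write $\lambda_k=\lambda_k(\Sigma)$, and let $\mathcal U_k$ be the span of the top $k$ eigenvectors. By (15), $\lambda_{d+1}(\hat S)\le\bar\lambda+s$. By (17),

$$\Sigma|_{\mathcal V_0^\perp}\preceq(\bar\lambda+4s)I.$$

In particular, $\lambda_{d+1}\le\bar\lambda+4s$.

Call an index $k$ *good* if $\lambda_k\ge\bar\lambda+5s$ and $\lambda_k-\lambda_{k+1}\ge s/d$. We claim that, for good $k$, every unit vector of $\mathcal U_k$ is within $O(\epsilon)$ of $\mathcal V_q$.

For a unit vector $u\in\mathcal U_k$,

$$\sqrt{\bar\lambda+5s}\le\|\Sigma^{1/2}u\|\le\|P_{\mathcal V_0}u\|+\sqrt{\bar\lambda+4s},$$

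so $\|P_{\mathcal V_0}u\|\ge s/2$. Hence $\mathcal V_0$ contains the graph of a linear map $\mathcal U_k\to\mathcal U_k^\perp$ of norm $b_0\le2/s$.

The space $\mathcal V_{j+1}$ contains the image of $\mathcal V_j$ under a linear map within $O(\epsilon)$ of $\Sigma$. So if $\mathcal V_j$ contains such a graph of norm $b_j\le2/s$, then $\mathcal V_{j+1}$ contains one of norm

$$b_{j+1}\le\frac{\lambda_{k+1}b_j+O(\epsilon)}{\lambda_k-O(\epsilon)}\le\Big(1-\frac s{2d}\Big)b_j+O(\epsilon).$$

For small $\epsilon$ the bound $2/s$ is preserved, and $b_q\lesssim\epsilon$. This proves the claim.

*The output.* Fix $k\le K$. There are two cases.

Suppose that $\lambda_k\ge\bar\lambda+6s$. Let $k'\le d$ be the last index with $\lambda_{k'}\ge\lambda_k-s$. The gaps at the indices $k,\dots,k'$ sum to more than $s$, so one of these indices is good. By the claim, $\lambda_k(\Sigma|_{\mathcal V})\ge\lambda_k-O(\epsilon)$.

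Suppose instead that $\lambda_k<\bar\lambda+6s$. Since $P$ is a convex combination of the projectors used in Step 1, $\operatorname{tr}\Sigma|_{\mathcal T}\ge d\bar\lambda-O(\epsilon)$. Hence

$$\lambda_k(\Sigma|_{\mathcal V})\ge\lambda_K(\Sigma|_{\mathcal T})\ge\bar\lambda-K/d-O(\epsilon)\ge\lambda_k-7s-O(\epsilon).$$

Step 4 estimates $\Sigma|_{\mathcal V}$ within $O(\epsilon)$. In both cases, therefore,

$$\lambda_k(Q^\top\Sigma Q)\ge\lambda_k-7s-O(\epsilon)\ge\lambda_k-\delta.$$

Finally, suppose that $\lambda_K-\lambda_{K+1}\ge\delta=16s$. Then $\bar\lambda\le\lambda_{K+1}+K/d\le\lambda_K-15s$, so $K$ is good. Let $\hat\Sigma$ be the estimate of Step 4, extended by zero outside $\mathcal V$. The claim and eigenvalue interlacing give

$$\|\hat\Sigma U-U\operatorname{diag}(\lambda_1,\dots,\lambda_K)\|\lesssim\epsilon,\qquad \lambda_{K+1}(\hat\Sigma)\le\lambda_{K+1}+O(\epsilon).$$

The Davis–Kahan theorem yields $\mathrm{err}(Q)\lesssim\epsilon$. ∎
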